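# How Much Recurrent Memory Does Prediction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent sequence model carries a state of fixed size from one symbol to the next. The mutual information $I$ between the past and the future of the source is widely used to judge how large this state should be. It is known that a window of recent symbols, which occupies about $I\ln d/(2\epsilon^2)$ nats over an alphabet of size $d$, predicts within total variation error $\epsilon$. Whether a general recurrent state can be smaller has remained open. We prove that, over stationary sources with entropy rate at most $h$ and an unrestricted alphabet, the necessary and sufficient memory is
$$\Big(\tfrac12+o(1)\Big)\frac{Ih}{\epsilon^2}\ln\frac1\epsilon .$$
The usual typical-set estimate is therefore too small by exactly the factor $\ln(1/\epsilon)$. For a finite alphabet, the dependence on $d$ drops from $\ln d$ to $\ln\ln d$. Logarithmic loss behaves differently. There the window is asymptotically optimal among all recurrent predictors, including the leading constant, however small the entropy rate is. Finally, the displayed expression is also the logarithm of the number of symbols needed to learn to predict an unknown source from one trajectory.

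**Keywords:** Recurrent Memory; Predictive Information; Sequence Prediction.

## 1. Introduction

A sequential predictor has to decide what to remember. Recurrent networks and state-space models make this decision explicit, since they see the past only through a state of bounded size. This raises the question of which properties of a source guarantee that a small state is enough.

The standard candidate is the *predictive information*, or excess entropy, which is the mutual information $I$ between the past and the future (Bialek et al., 2001). It is a lower bound on the entropy of any state that predicts without error (Shalizi and Crutchfield, 2001). Chen et al. (2025) used a finite-length version of this principle to obtain a necessary condition on the state size of long-context language models. Such conditions are not sufficient, as exact prediction can require much more memory than $I$ (Crutchfield et al., 2009).

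A sufficient condition for approximate prediction was given by Sharan et al. (2018). They showed that a window of about $I/\epsilon$ symbols gives Kullback–Leibler (KL) error $\epsilon$, and that one of about $I/(2\epsilon^2)$ symbols gives total variation error $\epsilon$. They also showed that these lengths have the right order, but only for predictors that use a window. Lower bounds for general recurrent states are known for particular tasks, such as associative recall (Arora et al., 2024; Zhou, 2026). Feng and Meng (2026) study the cost of recursive updating for sliding windows and hidden Markov sources. To our knowledge, the memory needed for a given predictive information and a given error has not been determined.

The window bound has an evident weakness. It spends $\ln d$ nats on every symbol, although the entropy rate $h$ may be far smaller, and it says nothing about infinite alphabets. One may expect to replace $\ln d$ by $h$ by storing only typical windows. This paper shows that the replacement is correct up to one unavoidable logarithm for total variation, and that it fails completely for KL error.

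The proofs use several known tools. Contexts of variable length go back to Rissanen (1983) and Ron et al. (1996), and their recursive update to Aho and Corasick (1975). From Hafez-Kolahi et al. (2019) we use the restriction to outcomes above a probability threshold, analyzed by Markov's inequality for the log-probability. We also use their way of making that inequality tight, which spends the entropy on a rare event. The use of extractors against bounded memory is due to Nisan and Zuckerman (1996). The new ingredients are an information inequality for contexts of random length and a source on which all the resulting estimates are tight at once.

Section 2 lists the results and Section 3 sets up the problem. The memory bound is proved in Section 4 and shown to be tight in Section 5. Section 6 treats unknown sources, and Section 7 discusses the scope of the results.

## 2. Summary of Contributions

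1. **A memory bound that does not depend on the alphabet.** Remembering the longest sufficiently probable suffix of the past gives total variation error $\epsilon$ with memory $(\frac12+o(1))Ih\epsilon^{-2}\ln(1/\epsilon)$ (Theorem 4). The predictor is a deterministic finite automaton.

2. **Matching lower bounds for all recurrent predictors.** The constant $\frac12$ is optimal, even for randomized and time-varying predictors (Theorem 8). For KL error the optimal memory is $(1+o(1))I\epsilon^{-1}\ln d$ for every $h>0$ (Theorem 9). For total variation on a finite alphabet, with $I\ge1$, $2\le h\le\ln d$ and small $\epsilon$, it is of order
$$\frac{Ih}{\epsilon^2}\Big(1+\ln\min\Big\{\frac1\epsilon,\frac{\ln d}{h}\Big\}\Big)$$
(Theorem 10).

3. **The exact exponent of the sample complexity.** For an unknown source on an unrestricted alphabet, the minimax average error over $T$ symbols is $(\frac12+o(1))\sqrt{Ih\ln\ln T/\ln T}$ (Theorem 11). The learner needs neither $I$ nor $h$.

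## 3. Definitions

Information is measured in nats. A *source* is a stationary process $(X_t)_{t\in\mathbb Z}$ on an alphabet $\{0,1,\dots\}$ of size $d\in\{2,3,\dots,\infty\}$. We write $X_a^b=(X_a,\dots,X_b)$, and $P(w)$ for the probability of a word $w$. For $I>0$ and $0<h\le\ln d$, let $\mathcal P(I,h,d)$ be the set of sources with
$$\mathrm{MI}(X_{\le0};X_{\ge1})\le I,\qquad H(X_1\mid X_{\le0})\le h .$$

Let $q_t$ be the conditional law of $X_t$ given the whole past, and $q_t^{(k)}$ its conditional law given the last $k$ symbols. By stationarity, $\mathbb E\,\mathrm{KL}(q_t\|q_t^{(k)})=\mathrm{MI}(X_{\le0};X_{k+1}\mid X_1^k)$. The chain rule then gives
$$\sum_{k=0}^{L-1}\mathbb E\,\mathrm{KL}(q_t\|q_t^{(k)})=\mathrm{MI}(X_{\le0};X_1^L)\le I, \tag{1}$$
$$H(X_1^k)=\mathrm{MI}(X_{\le0};X_1^k)+kH(X_1\mid X_{\le0})\le I+kh. \tag{2}$$

A *predictor with memory $m$* has at most $e^m$ states. Starting at time 1, it forecasts and updates by
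$$\hat q_t=\psi_t(S_t,\omega),\qquad S_{t+1}=\varphi_t(S_t,X_t,\omega).$$
Here $\omega$ is independent of the source and determines $S_1$. The maps are arbitrary and may depend on the law of the source. The clock, the randomness and the parameters are thus free, and only the state is charged. The worst-case error is
$$\epsilon_{\rm TV}(m)=\sup_{\mathcal P(I,h,d)}\ \inf_{\text{predictors}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{TV}(q_t,\hat q_t),$$
and $\epsilon_{\rm KL}(m)$ is defined in the same way with $\mathrm{KL}(q_t\|\hat q_t)$. The KL error is the excess logarithmic loss. Total variation, which is half the $\ell_1$ distance, controls bounded decisions: acting on $\hat q_t$ instead of $q_t$ raises any expected $[0,1]$-valued loss by at most $2\,\mathrm{TV}(q_t,\hat q_t)$.

In asymptotic statements, $I$ and $h$ are fixed.

## 4. Memory Bound

This section proves that, for every alphabet,
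$$\epsilon_{\rm TV}(m)\le\Big(\tfrac12+o(1)\Big)\sqrt{\frac{Ih\ln m}{m}} . \tag{3}$$

The predictor stores a suffix of the past, which is long when the recent symbols were probable and short when they were surprising. The two assumptions on the source play separate roles. Predictive information limits the error made while the suffix is long, and entropy limits how often it is short. The Cauchy–Schwarz inequality combines these two limits.

The first lemma extends the window bound of Sharan et al. (2018) to a length that depends on the past in any way.

**Lemma 1 (Length-weighted error).** *Let $S$ be a finite suffix of $X_{<t}$, chosen as a measurable function of $X_{<t}$. Put $\tau=|S|+1$, $\hat q=\Pr(X_t\in\cdot\mid S)$ and $D=\mathrm{KL}(q_t\|\hat q)$. Then $\mathbb E[\tau D]\le I$.*

*Proof.* Fix $k\ge0$. The event $\{\tau>k\}$ is determined by $S$, and on this event $q_t^{(k)}$ is a function of $S$. Since $\hat q=\mathbb E[q_t\mid S]$, on this event
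$$\mathbb E\big[\mathrm{KL}(q_t\|q_t^{(k)})\mid S\big]=\mathbb E[D\mid S]+\mathrm{KL}(\hat q\|q_t^{(k)})\ge\mathbb E[D\mid S].$$
Hence $\mathbb E[D\,\mathbf 1\{\tau>k\}]\le\mathbb E\,\mathrm{KL}(q_t\|q_t^{(k)})$. Sum over $k$ and use (1). ∎

The suffix must take few values, and it must be possible to update it without the forgotten symbols.

**Definition 1 (Probable dictionary).** For $u>0$, the dictionary $\mathcal D_u$ consists of the words $w$ with $|w|\le u/h$ that satisfy $P(w)\ge e^{-u}$ or $d^{|w|}\le e^u$. It contains the empty word.

**Lemma 2.** *Let $S_t$ be the longest suffix of $X_{<t}$ in $\mathcal D_u$, and let $\tau=|S_t|+1$. Then:*

*(a) $|\mathcal D_u|\le(1+u/h)e^u$;*

*(b) $S_{t+1}$ is the longest suffix of the word $S_tX_t$ in $\mathcal D_u$;*

*(c) $\tau>u/\ln d$, and $\Pr(\tau\le x)\le(hx+I)/u$ for all $x>0$.*

*Proof.* There are at most $1+u/h$ lengths, and each contributes at most $e^u$ words. This gives (a).

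Deleting the last symbol of a dictionary word leaves a dictionary word. So if $S_{t+1}=wX_t$, then $w$ is a suffix of $X_{<t}$ in $\mathcal D_u$, and hence a suffix of $S_t$. This gives (b).

All words of length at most $u/\ln d$ are in $\mathcal D_u$, so $\tau>u/\ln d$. The tail bound is trivial for $x\ge u/h$. For $x<u/h$, put $k=\lfloor x\rfloor$. If $\tau\le x$, then $X_{t-k}^{t-1}\notin\mathcal D_u$. By Markov's inequality and (2),
$$\Pr(\tau\le x)\le\Pr\big(-\ln P(X_{t-k}^{t-1})>u\big)\le\frac{H(X_1^k)}{u}\le\frac{hx+I}{u}.\qquad∎$$

The next lemma combines the two limits. It is stated abstractly because Section 6 uses it again. Define
$$R(u)=\min\Big\{\sqrt{\frac{u}{Ih}},\ \frac{\ln d}{h}\Big\}.$$

**Lemma 3.** *Let $u\ge I\max\{h,1/h\}$. Suppose that random variables $\tau\ge1$ and $D\ge0$ satisfy $\mathbb E[\tau D]\le I$ and the conclusions of Lemma 2(c). Then*
$$\mathbb E\min\big\{1,\sqrt{D/2}\big\}\le\sqrt{\frac{Ih}{u}}\Big(2+\sqrt{1+\tfrac12\ln R(u)}\Big). \tag{4}$$

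*Proof.* Put $x_0=u/(hR(u))=\max\{\sqrt{uI/h},\,u/\ln d\}$. The assumption on $u$ gives $I/h\le x_0\le u/h$.

If $x_0=u/\ln d$, then $\Pr(\tau\le x_0)=0$. Otherwise $\Pr(\tau\le x_0)\le2hx_0/u=2\sqrt{Ih/u}$. On the complementary event,
$$\mathbb E\Big[\frac{\mathbf 1\{\tau>x_0\}}{\tau}\Big]\le\int_{x_0}^\infty\frac{\Pr(\tau\le x)}{x^2}\,dx\le\int_{x_0}^{u/h}\frac{hx+I}{ux^2}\,dx+\frac hu\le\frac hu\big(\ln R(u)+2\big),$$
where the last step uses $I/x_0\le h$. By Cauchy–Schwarz,
$$\mathbb E\Big[\sqrt{D/2}\;\mathbf 1\{\tau>x_0\}\Big]\le\sqrt{\frac{\mathbb E[\tau D]}{2}\cdot\frac hu\big(\ln R(u)+2\big)} .$$
Adding the two contributions proves (4). ∎

**Theorem 4 (Memory bound).** *For every source in $\mathcal P(I,h,d)$ and every $u\ge I\max\{h,1/h\}$, there is a deterministic, time-invariant predictor with memory $u+\ln(1+u/h)$ such that, for all $t>1+u/h$,*
$$\mathbb E\,\mathrm{TV}(q_t,\hat q_t)\le\sqrt{\frac{Ih}{u}}\Big(2+\sqrt{1+\tfrac12\ln R(u)}\Big).$$
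*In particular, (3) holds.*

*Proof.* Take $\mathcal D_u$ as the state set, start at the empty word, and update as in Lemma 2(b). The state is then the longest dictionary suffix of $X_1^{t-1}$, which equals the $S_t$ of Lemma 2 once $t>1+u/h$. Forecast with the stationary conditional law of $X_t$ given $S_t$. Pinsker's inequality gives $\mathrm{TV}\le\min\{1,\sqrt{D/2}\}$, so Lemmas 1–3 prove the bound. For (3), take $u=m-\ln(1+m/h)$ and note that $\frac12\ln R(u)\le(\frac14+o(1))\ln m$. ∎

### Remark 1: Why typical windows are not enough

A window of length $k=I/(2\epsilon^2)$ has about $e^{kh}$ typical values, which suggests memory $Ih/(2\epsilon^2)$. However, typicality does not hold uniformly over $\mathcal P(I,h,d)$. Applying Markov's inequality at this one length repairs the argument, but costs memory of order $kh/\epsilon\asymp Ih/\epsilon^3$. Theorem 4 does better because an improbable window is shortened rather than discarded.

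### Remark 2: Growing predictive information

The proof uses (1) and (2) only up to length $L=\lfloor u/h\rfloor+1$. Thus $I$ may be replaced by any positive upper bound on $\mathrm{MI}(X_{\le0};X_1^L)$. If this quantity is $O(L^\beta)$ with $\beta<1$, the error is $O(m^{-(1-\beta)/2}\sqrt{\ln m})$ for every alphabet.

## 5. Tightness of the Memory Bound

The proof above suggests what a hard source should look like. Markov's inequality is tight at many lengths simultaneously when the entropy arrives in rare bursts, each slightly too large to store. Cauchy–Schwarz is tight when the influence of a burst decays like the reciprocal of its age. We also need to make every other summary of the burst useless.

**Definition 2 (Episode source).** Let $d<\infty$. Fix positive integers $b,s,n$ and put $\ell=b+s+n$. Fix biases $\gamma_1,\dots,\gamma_n\in[0,\frac12]$, a frequency $0<\rho<1/(\ell+1)$, and a table
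$$F:\{0,\dots,d-1\}^b\times\{0,1\}^s\to\{0,1\}^n .$$
When idle, the source emits 1 with probability $\lambda=\rho/(1-\rho\ell)$ and emits 0 otherwise. After such a 1 it emits an *episode*, using fresh randomness, and then becomes idle again. An episode has three parts:

- a uniform *key* $W\in\{0,\dots,d-1\}^b$;
- a uniform *seed* $U\in\{0,1\}^s$;
- $n$ binary *answers*. With $V=F(W,U)$, the $j$th answer is $V_j$, flipped independently with probability $\frac12-\gamma_j$.

The *phase* $\Phi_t$ is 0 if $X_t$ is emitted while idle, and is $i$ if $X_t$ is the $i$th symbol of an episode.

This source is a function of a finite, irreducible, aperiodic Markov chain, and we take its stationary version. Each nonzero phase then has probability $\rho$. The phase $\Phi_t$ is almost surely determined by $X_{<t}$. Indeed, it is 0 after any run of $\ell$ zeros, and it can be tracked from there.

Let $\kappa(\gamma)$ be the KL divergence of a coin with parameter $\frac12+\gamma$ from a fair coin. Then $\kappa(\frac12)=\ln2$, and the series $\kappa(\gamma)=\sum_{i\ge1}(2\gamma)^{2i}/(2i(2i-1))$ gives
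$$\kappa(\gamma)\le2\gamma^2(1+2\gamma^2). \tag{5}$$

**Lemma 5 (Entropy and information).** *For every table $F$,*
$$H(X_1\mid X_{\le0})\le\rho\Big(\ln\frac e\rho+b\ln d+s+n\Big),$$
$$\mathrm{MI}(X_{\le0};X_{\ge1})\le\rho\ell\ln\frac e\rho+\rho\sum_{j=1}^n(b+s+j)\,\kappa(\gamma_j).$$

*Proof.* Idle symbols contribute at most $(1-\rho\ell)\lambda\ln(e/\lambda)\le\rho\ln(e/\rho)$ to the entropy rate. Each key position contributes $\rho\ln d$, and each other position at most $\rho\ln2$. This proves the first bound.

For the second, let $r_t$ be any forecast computed from $(\Phi_1,X_1^{t-1})$. The chain rule and the optimality of conditional laws for KL error give
$$\mathrm{MI}(X_{\le0};X_{\ge1})\le H(\Phi_1)+\sum_{t\ge1}\mathrm{MI}(X_{\le0};X_t\mid\Phi_1,X_1^{t-1})\le H(\Phi_1)+\sum_{t\ge1}\mathbb E\,\mathrm{KL}(q_t\|r_t). \tag{6}$$
Here $H(\Phi_1)\le\rho\ell\ln(e/\rho)$. We can take $r_t=q_t$ unless $X_t$ is an answer whose key began before time 1. In that case let $r_t$ be a fair bit. For the $j$th answer this case arises only when $t<b+s+j$. At each such time it has probability $\rho$ and costs $\kappa(\gamma_j)$. ∎

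The table is supplied by the standard probabilistic construction of strong extractors (see Vadhan, 2012, Chapter 6). We include the proof to fix the parameters.

**Lemma 6 (Extractor).** *Let $1/\delta$ be a positive integer. Let $W$ be uniform on a set of size $N$, and let $U\in\{0,1\}^s$ and $V'\in\{0,1\}^n$ be uniform, with all three independent. Suppose that*
$$N\ge e^m2^n\delta^{-3},\qquad 2^s\ge\delta^{-2}\ln N. \tag{7}$$
*Then there is a table $F$ such that, for every function $S$ with at most $e^m$ values, the laws of $(S(W),U,F(W,U))$ and $(S(W),U,V')$ are within total variation $2\delta$.*

*Proof.* Choose $F$ uniformly at random and put $K=2^n\delta^{-2}$. Fix a set $A$ of $K$ keys and a set $B\subseteq\{0,1\}^{s+n}$. Consider the fraction of pairs $(w,z)\in A\times\{0,1\}^s$ with $(z,F(w,z))\in B$. By Hoeffding's inequality, it exceeds $|B|2^{-s-n}+\delta$ with probability at most $\exp(-2\delta^2K2^s)$. The number of pairs $(A,B)$ is at most
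$$N^K2^{2^{s+n}}\le\exp\big((1+\ln2)\delta^2K2^s\big).$$
So for some $F$, the pair $(U,F(W,U))$ is $\delta$-close to uniform whenever $W$ is uniform on a set of $K$ keys. By averaging, the same holds for every larger set.

Apply this to each level set of $S$. The level sets with fewer than $K$ elements have total probability at most $e^mK/N\le\delta$. ∎

**Lemma 7 (Error of a bounded state).** *Suppose that (7) holds with $N=d^b$, and take $F$ from Lemma 6. For every predictor with memory $m$ and every $t>\ell$,*
$$\mathbb E\,\mathrm{TV}(q_t,\hat q_t)\ge(1-4\delta)\,\rho\sum_{j=1}^n\gamma_j .$$
*If every $\gamma_j$ equals $\frac12$, then also $\mathbb E\,\mathrm{KL}(q_t\|\hat q_t)\ge(1-4\delta)\rho n\ln2$.*

*Proof.* Let $E_j$ be the event that $X_t$ is a $j$th answer. These events are disjoint and each has probability $\rho$. On $E_j$, the law $q_t$ is one of two laws $Q_0,Q_1$, selected by $V_j$. Every forecast $r$ satisfies
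$$\mathrm{TV}(Q_0,r)+\mathrm{TV}(Q_1,r)\ge2c,\qquad c=\gamma_j .$$
When $\gamma_j=\frac12$, the same inequality holds for KL with $c=\ln2$, because $r(0)r(1)\le\frac14$. In both cases it remains true after each error is capped at $2c$.

Condition on $E_j$, on $\omega$, and on all symbols before the current key. The key, the seed and the flips keep their original laws. The state just after the key is now a function $S(W)$ with at most $e^m$ values. The forecast $\hat q_t$ is a function of $S(W)$, $U$ and the first $j-1$ answers.

If $V$ is replaced by an independent uniform $V'$, then $V'_j$ is a fair bit independent of the forecast, so the expected capped error is at least $c$. By Lemma 6, the replacement changes this expectation by at most $2c\cdot2\delta$. The conditional error is therefore at least $(1-4\delta)c$. Sum over $j$. ∎

It remains to choose the parameters.

**Theorem 8 (Exact memory for total variation).** *Let $d=\infty$ and $I,h>0$. As $m\to\infty$,*
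$$\epsilon_{\rm TV}(m)=\Big(\tfrac12+o(1)\Big)\sqrt{\frac{Ih\ln m}{m}} .$$
*Equivalently, the least memory that guarantees error $\epsilon$ is $(\frac12+o(1))Ih\epsilon^{-2}\ln(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* The upper bound is (3). For the lower bound, fix $\eta\in(0,1)$. Use an episode source on the first $N$ symbols of the alphabet, with
$$b=1,\qquad\delta=\frac1{\lceil m\rceil},\qquad n=\Big\lfloor\frac{m}{\ln^2m}\Big\rfloor,\qquad N=\lceil e^m2^n\delta^{-3}\rceil,\qquad\rho=(1-\eta)\frac hm .$$
Let $s$ be the least integer satisfying (7). Then $\ln N=(1+o(1))m$ and $s=O(\ln m)$. Put
$$\Lambda=\sum_{\sqrt m\le j\le n}\frac1j=\Big(\tfrac12+o(1)\Big)\ln m,\qquad a=\sqrt{\frac{Im}{2h\Lambda}},\qquad\gamma_j=\frac aj\,\mathbf 1\{j\ge\sqrt m\}.$$
Since $\max_j\gamma_j=O(1/\sqrt{\ln m})$ and $\rho(\ell+1)\to0$, the source is well defined for large $m$.

By Lemma 5, its entropy rate is at most $(1-\eta+o(1))h$. The term $\rho\ell\ln(e/\rho)$ is $O(1/\ln m)$. Moreover, $b+s+j=(1+o(1))j$ uniformly over $j\ge\sqrt m$. By (5), the predictive information is at most
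$$o(1)+(1+o(1))\,2\rho a^2\Lambda=(1-\eta+o(1))I .$$
So the source lies in $\mathcal P(I,h,\infty)$ for large $m$. By Lemma 7, every predictor has error at least
$$(1-4\delta)\rho a\Lambda=(1-\eta-o(1))\sqrt{\frac{Ih\Lambda}{2m}}=\frac{1-\eta-o(1)}{2}\sqrt{\frac{Ih\ln m}{m}} .$$
Let $\eta\to0$. The second statement follows by inverting the formula, using $\ln m\sim2\ln(1/\epsilon)$. ∎

For logarithmic loss, the episodes can be made so rare that their entropy is negligible while their total loss is unchanged.

**Theorem 9 (Exact memory for logarithmic loss).** *Fix $d<\infty$, $I>0$ and $0<h\le\ln d$. As $m\to\infty$,*
$$\epsilon_{\rm KL}(m)=(1+o(1))\frac{I\ln d}{m}.$$

*Proof.* The upper bound is that of Sharan et al. (2018). Store the last $k=\lfloor m/\ln d\rfloor$ symbols. By Lemma 1, the error is at most $I/(k+1)\le I\ln d/m$.

For the lower bound, fix $\eta\in(0,1)$. Take $\delta=1/\lceil m\rceil$, $n=\lceil\sqrt m\rceil$ and every $\gamma_j=\frac12$. Let $b$, and then $s$, be the least integers satisfying (7) with $N=d^b$. Then $b\sim m/\ln d$, $s=O(\ln m)$ and $\ell\sim b$. Set
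$$\rho=\frac{(1-\eta)I}{bn\ln2},$$
so that $\rho\ell=O(m^{-1/2})$. By Lemma 5, the entropy rate is $O(m^{-1/2})$ and the predictive information is at most $o(1)+\rho n\ell\ln2=(1-\eta+o(1))I$. The source is thus admissible for large $m$. Lemma 7 gives error at least $(1-4\delta)(1-\eta)I/b$. Let $\eta\to0$. ∎

On a finite alphabet a burst must last many steps, which shortens the range of ages that contribute to $\Lambda$. Theorem 4 captures this effect up to a constant.

**Theorem 10 (Finite alphabets).** *There are absolute constants $c,C>0$ with the following property. For all $I\ge1$ and $h\ge2$ there is $m_0$ such that, for all $m\ge m_0$ and all $d\ge e^h$,*
$$c\sqrt{\frac{Ih}{m}\big(1+\ln R(m)\big)}\le\epsilon_{\rm TV}(m)\le C\sqrt{\frac{Ih}{m}\big(1+\ln R(m)\big)} .$$

The upper bound follows from Theorem 4 with $u=m/2$. The lower bound is proved in Appendix A.

## 6. Prediction with a Learned Dictionary

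So far the predictor has known the law of the source. We now take $d=\infty$ and consider a *learner*, which computes $\hat q_t$ from $X_1^{t-1}$ and its own randomness. It has unlimited memory but does not know the source. Its minimax error is
$$\epsilon_{\rm learn}(T)=\inf_{\text{learners}}\ \sup_{\mathcal P(I,h,\infty)}\ \frac1T\sum_{t=1}^T\mathbb E\,\mathrm{TV}(q_t,\hat q_t).$$

### 6.1. The learner

No mixing rate is assumed, so word frequencies along the trajectory need not estimate word probabilities. The learner therefore builds its dictionary by random sampling. Put
$$m=\ln T,\qquad L=\lceil m^2\rceil,\qquad\theta=e^{-m^{3/4}},\qquad\theta'=e^{m^{2/3}}/T .$$

The dictionary initially contains only the empty word, and the *vocabulary* is initially empty. After seeing $X_t$, the learner tosses two independent coins. With probability $\theta$, it adds all suffixes of $X_1^t$ of length less than $L$ to the dictionary. With probability $\theta'$, it adds $X_t$ to the vocabulary.

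At time $t$, let $S_t$ be the longest dictionary suffix of $X_1^{t-1}$ and let $\mathcal V_t$ be the vocabulary. All symbols outside $\mathcal V_t$ are merged into one escape symbol, a device used by Cleary and Witten (1984). A bar denotes this merging. The learner forms $r_t$ by Laplace's add-one rule from the merged symbols seen at earlier times with the same pair $(S_t,\mathcal V_t)$. It obtains $\hat q_t$ by giving the escape mass to any one symbol outside $\mathcal V_t$.

We use the standard guarantee for Laplace's rule. On any sequence of at most $T$ symbols from an alphabet of size $A+1$, its logarithmic loss exceeds that of any fixed distribution by at most $A\ln(T+1)$.

### 6.2. Its error is optimal

**Theorem 11.** *For $I,h>0$, as $T\to\infty$,*
$$\epsilon_{\rm learn}(T)=\Big(\tfrac12+o(1)\Big)\sqrt{\frac{Ih\ln\ln T}{\ln T}},$$
*and the learner above attains this rate.*

*Proof of the upper bound.* Put $\tau_t=|S_t|+1$ and $D_t=\mathrm{KL}(\bar q_t\|r_t)$. Let $(\tau,D)$ be their values at an independent uniform time in $\{1,\dots,T\}$. By Pinsker's inequality,
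$$\mathrm{TV}(q_t,\hat q_t)\le\min\{1,\sqrt{D_t/2}\}+q_t(\mathcal V_t^c). \tag{8}$$
We bound the last term and then check the hypotheses of Lemma 3. All estimates are uniform over the class.

*Missing symbols.* Put $v=m^{2/3}/2$. At most $e^v$ symbols have probability at least $e^{-v}$. Each of them occurs at most $1/\theta'$ times in expectation while it is outside the vocabulary. By Markov's inequality and (2), the other symbols have total probability at most $(h+I)/v$. The time average of $\mathbb E\,q_t(\mathcal V_t^c)$ is therefore at most
$$\frac{h+I}{v}+\frac{e^v}{\theta'T}=O(m^{-2/3}).$$

*Short contexts.* Put $u=m-2m^{3/4}$ and fix $k<L$. At most $e^u$ words of length $k$ have probability at least $e^{-u}$. Each of them is the current suffix at most $1/\theta$ times in expectation while it is outside the dictionary. Allowing for the first $L$ rounds,
$$\Pr(\tau\le k)\le\frac{hk+I}{u}+\frac{e^u}{\theta T}+\frac LT=\frac{hk+I+o(1)}{u}.$$
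For large $T$ we have $L\ge u/h$, so this bound extends to all real $k>0$.

*Weighted error.* Let $N_1$ and $N_2$ be the numbers of successes of the two coins. At most $(1+LN_1)(1+N_2)$ pairs of a context and a vocabulary are used. The sum of their Laplace regret bounds is at most
$$Z=(1+LN_1)(1+N_2)N_2\ln(T+1).$$
Since $N_1$ and $N_2$ are independent binomial variables,
$$L\,\mathbb EZ/T=O\big(m^5e^{2m^{2/3}-m^{3/4}}\big)=o(1).$$

Fix $k<L$. For each pair whose context has length at least $k$, the law $\bar q_t^{(k)}$ is the same at all times when that pair is used. Taking it as the comparator and summing over these pairs gives
$$\sum_{t=1}^T\mathbf 1\{\tau_t>k\}\ln\frac{\bar q_t^{(k)}(\bar X_t)}{r_t(\bar X_t)}\le Z .$$
Given $X_{<t}$ and the earlier coins, the logarithm has expectation $D_t-\mathrm{KL}(\bar q_t\|\bar q_t^{(k)})$. Merging symbols does not increase KL divergence, so
$$\mathbb E[D\,\mathbf 1\{\tau>k\}]\le\mathbb E\,\mathrm{KL}(q_1\|q_1^{(k)})+\mathbb EZ/T .$$
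Since $\tau\le L$, summing over $k<L$ and using (1) gives $\mathbb E[\tau D]\le I+o(1)$.

Lemma 3 now applies with $I+o(1)$ in place of $I$ and with $u\sim m$. Together with (8), this proves the upper bound.

*Proof of the lower bound.* Use the source of Theorem 8 with $m=\ln T$, but choose $F$ uniformly at random. Lemma 5 holds for every table, so every resulting source is admissible. The phases, keys, seeds and flips are independent of $F$.

Fix $\ell<t\le T$ and suppose that $X_t$ is a $j$th answer. With conditional probability at least $1-T/N\ge1-\delta$, its key differs from the keys of all other episodes that meet $\{1,\dots,t\}$. In that case $V_j$ is a fair bit independent of $X_1^{t-1}$, so the expected error is at least $\gamma_j$. Averaged over $t$ and $F$, the error is at least $(1-\ell/T)(1-\delta)\rho\sum_j\gamma_j$. Some fixed table has at least this error, and the calculation in Theorem 8 completes the proof. ∎

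### 6.3. Comparison with existing bounds

Estimating the window predictor of Sharan et al. (2018) takes $d^{O(I/\epsilon^2)}$ symbols for total variation error $\epsilon$. Theorem 11 shows that
$$\ln T=\Big(\tfrac12+o(1)\Big)\frac{Ih}{\epsilon^2}\ln\frac1\epsilon$$
suffices on every alphabet and is necessary on an unrestricted one. The lower bound is information-theoretic. The exponential lower bound of Sharan et al. concerns efficient algorithms for hidden Markov models and rests on a hardness conjecture. When the number of hidden states is bounded, much faster statistical rates are possible (Han et al., 2024).

## 7. Discussion

Predictive information determines the worst-case size of a recurrent state once the loss and the cost of a symbol are specified. Under logarithmic loss a symbol costs $\ln d$, and no recurrent architecture asymptotically improves on storing recent symbols verbatim. Under total variation a symbol costs $h$ times a logarithmic factor, and a suffix of variable length is optimal. That factor comes from the many time scales on which a single surprising event can influence the future.

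These are worst-case statements about stationary sources, and they do not account for computation or parameter count. A particular source may admit a much smaller state. For total variation on a finite alphabet we have determined only the order, and only for $I\ge1$ and $h\ge2$. The leading constant in that case remains open.

## Appendix A. The Finite-Alphabet Lower Bound

Episodes now have to occupy a constant fraction of the time, so a deterministic phase would carry too much information. We replace it by a two-state Markov chain. Throughout, $m$ is large in terms of $I$ and $h$ only, and $R=R(m)\ge1$.

**Parameters.** Put
$$G=\lfloor e^{hR}\rfloor-2,\quad b=\Big\lceil\frac{4m}{hR}\Big\rceil,\quad n=\Big\lfloor\frac mh\Big\rfloor,\quad s=\lceil\log_2(320m)\rceil,\quad\lambda=\frac{h}{20m},\quad\delta=\frac18 .$$
Since $2\le hR\le\ln d$, we have $G+2\le d$ and $hR/2\le\ln G\le hR$. Since $m/(hR)\ge\sqrt{mI/h}$, we also have
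$$b\ge4\sqrt{mI/h},\qquad b+1\le\frac{5m}{hR},\qquad s\le\min\{b,n\},\qquad2m\le b\ln G\le5m .$$
Thus (7) holds with $N=G^b$. Take $F$ from Lemma 6, and define
$$\Lambda=\sum_{j=1}^n\frac1{b+j}\ge\ln\Big(1+\frac R6\Big),\qquad a=\sqrt{\frac{I}{64\lambda\Lambda}},\qquad\gamma_j=\frac a{b+j}.$$
These biases are valid, because $\gamma_j^2\le a^2/b^2\le20/(1024\Lambda)<\frac14$.

**The source.** A stationary Markov chain moves from *loud* to *quiet* with probability $1/b$, and from quiet to loud with probability $\lambda$. Its loud probability is $\pi=\lambda b/(1+\lambda b)$, and $\lambda b\le\frac14$.

Loud symbols are uniform on $\{2,\dots,G+1\}$. Quiet symbols are fair bits, with one exception. If a quiet run follows at least $b$ loud symbols, the last $b$ of them form the key $W$, and the first $s$ bits of the run form the seed $U$. For $j\le n$, bit $s+j$ of the run, if the run lasts that long, is $F(W,U)_j$ flipped with probability $\frac12-\gamma_j$.

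Let $E_j$ be the event that the $s+j-1$ symbols before time $t$ are quiet and the $b$ symbols before those are loud. These events are disjoint, and
$$(1-\lambda)\Pr(E_j)=\frac\pi b\Big(1-\frac1b\Big)^{b-1}(1-\lambda)^{s+j-1}\in\Big[\frac\lambda4,\lambda\Big].$$
The lower estimate holds because the three factors are at least $0.8\lambda$, $1/e$ and $0.9$.

**Admissibility.** The entropy rate is at most $2\ln2+\pi\ln G\le2\ln2+h/4\le h$.

For the predictive information, apply (6) with the mode at time 0 in place of $\Phi_1$. Let $r_t=q_t$ if the whole pattern defining some $E_j$ is visible in $X_1^{t-1}$. Otherwise let $r_t$ follow the mode chain with unbiased quiet bits. An error occurs only on some $E_j$ with $t<b+s+j$, where it equals $(1-\lambda)\kappa(\gamma_j)$. Since $\kappa(\gamma)\le3\gamma^2$ and $s\le b$, the predictive information is at most
$$\ln2+\lambda\sum_{j=1}^n(b+s+j)\kappa(\gamma_j)\le\ln2+6\lambda a^2\Lambda=\ln2+\frac{6I}{64}\le I .$$

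**Error.** Let $t>b+s+n$. Conditional on $E_j$, on $\omega$ and on the symbols before the key, the key, the seed and the flips are independent with their stated laws. The two possible values of $q_t$ are at total variation distance $2(1-\lambda)\gamma_j$. The argument of Lemma 7 therefore applies with $c=(1-\lambda)\gamma_j$, and gives
$$\mathbb E\,\mathrm{TV}(q_t,\hat q_t)\ge(1-4\delta)\frac\lambda4\sum_{j=1}^n\gamma_j=\frac{\lambda a\Lambda}{8}=\frac1{64}\sqrt{\frac{Ih\Lambda}{20m}} .$$
For $R\ge1$, the quantity $\ln(1+R/6)$ is at least an absolute constant times $1+\ln R$. This completes the proof of Theorem 10. ∎
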